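# The Approximation Threshold of Set Upper Tolerances for Product Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The set upper tolerance of $k$ elements of an optimal solution is the largest total cost increase that they can absorb while the solution stays optimal. For sum and product cost functions, Jäger and Turkensteen enclosed it between the maximum and the sum of the single tolerances, and asked for the complexity of computing it. We determine how far these bounds can be improved in polynomial time for the product cost function. Already for the Linear Assignment Problem (LAP), their ratio $k$ cannot be reduced to $k^{1-\varepsilon}$ unless P = NP. If no single tolerance exceeds $\rho$ times the cost of its element, a linear program approximates the set upper tolerance of the LAP within $(1+\varepsilon)\rho/\ln(1+\rho)$. For every fixed rational $\rho>0$, every constant factor below $\rho/\ln(1+\rho)$ is NP-hard to achieve. We prove this unconditionally for the LAP with one additional feasible solution. For the LAP itself we prove it under the Unique Games Conjecture, a proof of which was recently announced. Without the conjecture we obtain the factor $\rho^{1-o(1)}$ for the LAP as $\rho\to\infty$.

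*Keywords:* Sensitivity analysis, Set tolerance, Product cost function, Linear Assignment Problem, Hardness of approximation

## 1. Introduction

Tolerances quantify how much the data of a combinatorial minimization problem can change before an optimal solution has to be revised. *Single tolerances* concern the cost of one element. Their theory for cost functions of type sum, product and maximum is due to Goldengorin, Jäger and Molitor [7]. Jäger and Turkensteen [10] introduced the *set upper tolerance* $u_{\mathcal P}(E)$ of a subset $E=\{e_1,\dots,e_k\}$ of an optimal solution. For the types sum and product they proved [10, Theorem 9] that

$$\max_{i} u_{\mathcal P}(e_i)\;\le\; u_{\mathcal P}(E)\;\le\;\sum_{i=1}^k u_{\mathcal P}(e_i). \tag{1}$$

The two sides can differ by the factor $k$. The paper ends by asking how hard set tolerances are to compute for problems such as the Linear Assignment Problem (LAP), how this depends on $k$, and whether single tolerances suffice for the computation.

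Later work treats reverse set tolerances [11], definitions for arbitrary subsets [12], bottleneck problems [20], and algorithms for set tolerances of sum problems [9]. For the set upper tolerance of the product type, we know of no improvement of (1) and of no complexity result.

At first sight the product type needs no separate study, as logarithms turn it into the sum type. This does yield the optimal solutions and the single tolerances. A set tolerance, however, adds up the *original* cost changes, so after taking logarithms a convex function has to be maximized. The purpose of this work is to find out exactly how much is lost at this point.

Let $\rho$ be an upper bound on the relative single tolerances $u_{\mathcal P}(e_i)/c(e_i)$, and let

$$\kappa(\rho):=\frac{\rho}{\ln(1+\rho)} .$$

Our results, all for the product cost function, are as follows.

- A linear program determines $u_{\mathcal P}(E)$ up to the factor $\kappa(\rho)$, whatever the value of $k$. For the LAP it can be solved to any relative accuracy in polynomial time (Theorem 3).
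- If $\rho$ is unrestricted, approximating $u_{\mathcal P}(E)$ for the LAP within $k^{1-\varepsilon}$ is NP-hard. So the exponent of $k$ in the ratio of the bounds (1) cannot be improved (Theorem 4).
- For every fixed rational $\rho>0$, approximation within any constant below $\kappa(\rho)$ is NP-hard for the LAP with one additional feasible solution. Under the Unique Games Conjecture (UGC) the same holds for the LAP itself (Theorem 6a),b)).
- Without the UGC, approximation within $\rho^{1-O(1/\ln\ln\rho)}$ is NP-hard for the LAP for all large rational $\rho$ (Theorem 6c)).

A proof of the UGC was announced in September 2026 [17]. Given that result, $\kappa(\rho)$ is the exact threshold for the LAP under P ≠ NP alone. As [17] is a preprint, we state the UGC as a hypothesis wherever we use it.

The main ingredient is a gap theorem for digraphs (Theorem 5). Under the UGC, it is hard to distinguish digraphs with almost $n/m$ vertices at mutual directed distance at least $m$ from digraphs without any large independent set. For $m=2$ this is the theorem of Khot and Regev [15]. The closest results for larger $m$ that we know are those of Svensson [19] and of Guruswami and Lee [8] on feedback vertex sets, and our first gadget is a cyclic one in their spirit. In those results a small set of exceptional vertices may be deleted. We cannot do this, because an element whose cost is not raised still takes part in exchanges, and a single shortcut can destroy many distances. We therefore reduce the degree after composing with the gadget, an order also used in [16], by means of the zig-zag construction [18]. The analysis of influences follows Dinur, Mossel and Regev [6].

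Section 2 collects definitions and known results, and Section 3 gives an example. The upper bound is proved in Section 4. Section 5 translates digraphs into assignment problems, Section 6 proves the gap theorem, and Section 7 derives the threshold. Section 8 concludes.

## 2. Notations and Definitions

### 2.1. Set Upper Tolerances

An instance $\mathcal P=(\mathcal E,D,c,f_c)$ consists of a finite ground set $\mathcal E$, a family $D$ of feasible solutions, positive costs $c$, and the objective $f_c(S)=\prod_{e\in S}c(e)$. Let $S^\star$ be optimal and $E=\{e_1,\dots,e_k\}\subseteq S^\star$.

A vector $t\in[1,\infty)^k$ is *admissible* if $S^\star$ remains optimal when each $c(e_i)$ is multiplied by $t_i$. This means that

$$\prod_{i:\,e_i\notin S}t_i\;\le\;\frac{f_c(S)}{f_c(S^\star)}\qquad\text{for all }S\in D. \tag{2}$$

The definition of [10] then reads

$$u_{\mathcal P}(E)=\sup\Big\{\sum_{i=1}^k c(e_i)(t_i-1)\;\Big|\;t\text{ is admissible}\Big\},$$

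and $u_{\mathcal P}(e):=u_{\mathcal P}(\{e\})$. The value does not depend on $S^\star$ [10, Theorem 7]. We assume that all $u_{\mathcal P}(e_i)$ are finite, and put $\rho(E):=\max_i u_{\mathcal P}(e_i)/c(e_i)$. By (2), lowering coordinates towards 1 preserves admissibility. Hence every admissible $t$ satisfies

$$t_i\le 1+\rho(E)\qquad\text{for all }i. \tag{3}$$

An algorithm *approximates within the factor* $r$ if, given an instance with rational costs, $S^\star$ and $E$, it returns a number between $u_{\mathcal P}(E)/r$ and $u_{\mathcal P}(E)$.

### 2.2. Assignment Problems

In the LAP the ground set is $N\times N$ for an index set $N$ with $|N|\ge2$, and the feasible solutions are the permutations of $N$. We number the columns so that $S^\star=\{(i,i)\mid i\in N\}$. Write $t_i$ for the factor of $(i,i)$, with $t_i=1$ if $(i,i)\notin E$. As permutations decompose into cycles, $t$ is admissible if and only if

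$$\prod_{i\in C}t_i\;\le\;\prod_{(i,j)\in C}\frac{c(i,j)}{c(i,i)}\qquad\text{for every cycle $C$ on at least two indices.} \tag{4}$$

The problem LAP⁺ has one more element $e_0$ and one more feasible solution $\{e_0\}$, which can be read as the option of outsourcing all jobs at a fixed price. We consider the case that $S^\star$ is an assignment, as otherwise $E$ is a single element. Then (4) is supplemented by

$$\prod_{i}t_i\le c(e_0)/f_c(S^\star). \tag{5}$$

For both problems, optimal solutions and single tolerances can be computed in polynomial time.

### 2.3. Digraphs and Games

Digraphs may have loops. A vertex set is *independent* if it contains both ends of no arc or loop, and $\mathrm{ind}(G)$ is the largest size of such a set. A vertex set $I$ is *$m$-scattered* if no directed walk with at least one and fewer than $m$ arcs starts and ends in $I$. The walk may be closed, and it may pass through any vertices of the digraph.

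A *$d$-to-1 game* consists of a bipartite multigraph with sides $U,W$ and label sets $[R]=\{1,\dots,R\}$ for $U$ and $[R']$ for $W$. Each edge $g=(v,w)$ carries a map $\pi_g:[R]\to[R']$ under which every label has at most $d$ preimages. A labeling $\sigma$ satisfies $g$ if $\pi_g(\sigma(v))=\sigma(w)$. The *value* of the game is the largest fraction of edges satisfied by one labeling. Consider the following statement.

> **Games($d$).** For every $\zeta>0$ there are $R,R'$ such that it is NP-hard to distinguish $d$-to-1 games with these label sets and value at least $1-\zeta$ from those of value at most $\zeta$.

Games(2) is a theorem, completed by Khot, Minzer and Safra [14] on the basis of [3, 5]. Games(1) is Khot's UGC [13].

### 2.4. Influences and Expanders

Let $Q$ be a finite set with the uniform distribution. A function $F:Q^R\to[0,1]$ has the orthogonal (Efron–Stein) decomposition $F=\sum_{J\subseteq[R]}F_J$, where $F_J$ depends only on the coordinates in $J$ and has mean zero in each of them. Put

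$$\mathrm{Inf}^{\le K}_j(F):=\sum_{J\ni j,\;|J|\le K}\|F_J\|_2^2 .$$

Then $\sum_j \mathrm{Inf}^{\le K}_j(F)\le K$. The next result is [6, Theorem 3.1], combined with the fact that the Gaussian lower bound stated there is positive and increasing in both means.

**Theorem 1.** *Let $T$ be a symmetric, irreducible and aperiodic stochastic matrix on $Q$, and let $\mu_0>0$. There are $\beta_0,\theta>0$ and $K\in\mathbb N$ such that the following holds for all $R$. Let $x\in Q^R$ be uniform, and let $y$ arise from $x$ by an independent $T$-step in each coordinate. If $F,F':Q^R\to[0,1]$ have means at least $\mu_0$, then $\mathbb E[F(x)F'(y)]\ge\beta_0$, or some $j$ satisfies both $\mathrm{Inf}^{\le K}_j(F)\ge\theta$ and $\mathrm{Inf}^{\le K}_j(F')\ge\theta$.*

We also use explicit expanders together with the expander mixing lemma; see [1, Chapters 21 and 22].

**Theorem 2.** *For every $\lambda>0$ there is a $\Delta$ such that, for every $n$, one can construct in time polynomial in $n$ an undirected graph on $n$ vertices (loops allowed) with the following properties. Every vertex has at most $\Delta$ neighbors, and any two vertex sets $X,Y$ with $|X||Y|\ge\lambda n^2$ are joined by an edge.*

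## 3. Motivating Example

**Example 1.** Consider two LAP instances with the cost matrices

$$\mathcal P_1:\begin{pmatrix}1&2&2&2\\2&1&2&2\\2&2&1&2\\2&2&2&1\end{pmatrix},\qquad \mathcal P_2:\begin{pmatrix}1&2&4&4\\2&1&4&4\\4&4&1&2\\4&4&2&1\end{pmatrix},$$

and let $E$ be the diagonal. For $\mathcal P_1$, condition (4) amounts to $t_it_j\le4$ for all $i\ne j$. For $\mathcal P_2$, it amounts to $t_1t_2\le4$ and $t_3t_4\le4$. In both instances all single upper tolerances equal 3, so (1) gives the interval $[3,12]$. In both, the maximum of $\sum_i\ln t_i$ is $4\ln2$.

- In $\mathcal P_2$ this logarithmic budget can be concentrated. The vector $(4,1,4,1)$ is best possible, and $u_{\mathcal P_2}(E)=6$.
- In $\mathcal P_1$ it has to be spread. The vector $(2,2,2,2)$ gives the increase 4. If the largest factor is $s\in[2,4]$, the increase is at most $s+12/s-4\le4$. Thus $u_{\mathcal P_1}(E)=4$.

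We shall see that it is hard to tell whether the budget can be fully concentrated or must be spread very thinly.

## 4. A Logarithmic Bound

Let $X:=\{(\ln t_1,\dots,\ln t_k)\mid t\text{ is admissible}\}$. By (2) and (3), this is a polytope. Define

$$\Lambda(E):=\max_{x\in X}\sum_{i=1}^k c(e_i)\,x_i .$$

The following bound is the usual secant estimate of separable nonconvex programming [4]. Its interest lies in the fact that it turns out to be optimal.

**Theorem 3.** *Let $\rho>0$ and $\rho(E)\le\rho$.*

a) *For every instance with a product cost function, $\Lambda(E)\le u_{\mathcal P}(E)\le\kappa(\rho)\Lambda(E)$.*

b) *For the LAP and LAP⁺, $u_{\mathcal P}(E)$ can be approximated within $(1+\varepsilon)\kappa(\rho)$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

**Proof:**

a) By convexity, $x\le\exp(x)-1\le\kappa(\rho)x$ for $0\le x\le\ln(1+\rho)$. By (3), this applies to every coordinate of every point of $X$.

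b) Let $r_{ij}:=c(i,j)/c(i,i)$. As $S^\star$ is optimal, the product of the $r_{ij}$ along any cycle is at least 1. Let $p_j$ be the smallest product along a path ending in $j$, the trivial path included. The Bellman–Ford algorithm computes these numbers, and $p_j\le p_ir_{ij}$. The rationals $\tilde r_{ij}:=p_ir_{ij}/p_j\ge1$ have polynomial length and the same cycle products as the $r_{ij}$.

Each $\tilde r_{ij}$ equals 1 or exceeds 1 by an amount of polynomial length. So we can compute rationals $\lambda_{ij}$ with

$$(\ln\tilde r_{ij})/(1+\varepsilon)\le\lambda_{ij}\le\ln\tilde r_{ij}.$$

Let $X'$ consist of all $x\ge0$, with $x_i=0$ for $(i,i)\notin E$, for which there is a $y\in\mathbb R^N$ with

$$x_i+y_j-y_i\le\lambda_{ij}\qquad\text{for all }i\ne j.$$

Such a $y$ exists if and only if the weights $\lambda_{ij}-x_i$ have no negative cycle. For LAP⁺, add the logarithm of (5), rounded in the same way. By (4), $X/(1+\varepsilon)\subseteq X'\subseteq X$. Maximizing $\sum_i c(i,i)x_i$ over $X'$ is a linear program of polynomial size whose value lies in $[\Lambda(E)/(1+\varepsilon),\Lambda(E)]$. Now apply a). □

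In Example 1 the upper bound is $\kappa(3)\cdot4\ln2=6$, which $\mathcal P_2$ attains.

## 5. From Digraphs to Assignment Problems

Let $G=(V,A)$ be a digraph with $n$ vertices, let $m\ge2$, and let $a,b$ be rationals with $1<a\le b\le a^m$. Let $V'$ be the set of vertices $i$ for which $\{i\}$ is $m$-scattered. It can be computed in polynomial time, it contains every $m$-scattered set, and none of its vertices has a loop.

Assume $V'\neq\emptyset$. The LAP instance $\mathcal P(G)$ has the index set $V'\cup\{0\}$, where $0$ is a new index, and the costs

$$c(i,j)=\begin{cases}1,&\text{if } i=j\text{ or }i=0,\\ a,&\text{if } i,j\in V'\text{ and }(i,j)\in A,\\ b,&\text{otherwise.}\end{cases}$$

The diagonal $S^\star$ is the only optimal solution. Let $E:=\{(i,i)\mid i\in V'\}$.

**Lemma 1.** *For $\mathcal P=\mathcal P(G)$ the following statements hold.*

a) *If $I$ is $m$-scattered, then the vector with $t_i=b$ on $I$ and $t_i=1$ elsewhere is admissible. In particular, $u_{\mathcal P}(E)\ge(b-1)|I|$.*

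b) *$u_{\mathcal P}(e)=b-1$ for all $e\in E$.*

c) *Let $\ell\ge2$ be an integer and $\tau:=(a^{\ell-1}b)^{1/\ell}$. Every admissible $t$ has at most $(\ell-1)\,\mathrm{ind}(G)$ coordinates larger than $\tau$. In particular,*
$$u_{\mathcal P}(E)\le(\ell-1)\,\mathrm{ind}(G)\,(b-1)+n(\tau-1).$$

**Proof:**

a) We verify (4). All costs are at least 1, so it suffices to consider a cycle with $s\ge1$ indices in $I$. Cut it at these indices into $s$ segments, each leading from $I$ to $I$. For each segment there are two cases.

**Case 1:** The segment contains an entry $(i,j)$ with $j=0$ or with $i,j\in V'$, $(i,j)\notin A$. This entry has cost $b$.

**Case 2:** The segment is a walk in $G$. Then it has at least $m$ arcs, and its cost product is at least $a^m\ge b$.

Thus the cycle has cost product at least $b^s$, as required.

b) Part a) with $I=\{i\}$ gives $u_{\mathcal P}((i,i))\ge b-1$. The cycle $(i,0)$ gives $t_i\le b$.

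c) Let $B:=\{i\in V'\mid t_i>\tau\}$. Assume that $G[B]$ contains a directed path $i_1,\dots,i_\ell$. The cycle $(i_1,\dots,i_\ell,0)$ has cost product $a^{\ell-1}b=\tau^\ell<t_{i_1}\cdots t_{i_\ell}$, contradicting (4).

By the Gallai–Roy theorem [2], a loopless digraph without a directed path on $\ell$ vertices splits into at most $\ell-1$ independent sets. Hence $|B|\le(\ell-1)\,\mathrm{ind}(G)$. The last inequality follows since $t_i\le b$ on $B$. □

The case $m=2$ already settles the dependence on $k$.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ it is NP-hard to approximate $u_{\mathcal P}(E)$ within $k^{1-\varepsilon}$ for the LAP with a product cost function. This holds even if all costs lie in $\{1,k^2,k^4\}$ and all elements of $E$ have the same single upper tolerance.*

**Proof:** Take a simple undirected graph on $k\ge2$ vertices and orient every edge in both directions to obtain $G$. Let $m=\ell=2$, $a=k^2$ and $b=k^4$. Then $V'=V$, the 2-scattered sets are the independent sets, and $\tau=k^3$. Lemma 1 gives

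$$\mathrm{ind}(G)\;\le\;\frac{u_{\mathcal P}(E)}{k^4-1}\;\le\;\mathrm{ind}(G)+\frac{k^4-k}{k^4-1}\;<\;\mathrm{ind}(G)+1 .$$

An approximation within $k^{1-\varepsilon}$ therefore approximates $\mathrm{ind}(G)$ within $2k^{1-\varepsilon}$, which is at most $k^{1-\varepsilon/2}$ for large $k$. This is NP-hard by Zuckerman's theorem [21]. □

Here $\rho$ grows with $k$. For fixed $\rho$ we need $\tau$ close to 1, and hence large $m$.

## 6. Scattered Sets in Digraphs

For $m\ge2$ and $0<\gamma<\delta$, let $\mathrm{Gap}(m,\delta,\gamma)$ be the problem of distinguishing the following two cases for a digraph $G$ with $n$ vertices:

- **Yes:** $G$ has an $m$-scattered set of size at least $\delta n$.
- **No:** $\mathrm{ind}(G)\le\gamma n$.

**Theorem 5.** *Let $m\ge2$ and $0<\gamma<\delta$.*

a) *If $\delta=\delta_m:=8^{-2^m}$, then $\mathrm{Gap}(m,\delta,\gamma)$ is NP-hard.*

b) *Assume the UGC. If $\delta<1/m$, then $\mathrm{Gap}(m,\delta,\gamma)$ is NP-hard.*

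Both parts follow from one reduction, applied to two different gadgets.

### 6.1. Gadgets

A *$(d,m)$-gadget* consists of a digraph $H$ on a finite set $\Omega$, an $m$-scattered set $\Omega_0$ of $H$, a permutation $\iota$ of $\Omega$, and a rational stochastic matrix $T$ on $\Omega^d$. We require that $T$ is symmetric, irreducible and aperiodic, and that

$$T(x,y)>0\quad\Longrightarrow\quad(x_i,\iota(y_j))\text{ is an arc of }H\text{ for all }i,j\in[d]. \tag{6}$$

The *density* of the gadget is $|\Omega_0|/|\Omega|$.

**Lemma 2.** *Let $m\ge2$.*

a) *There is a $(2,m)$-gadget of density larger than $\delta_m$.*

b) *For every $\delta<1/m$ there is a $(1,m)$-gadget of density larger than $\delta$.*

**Proof:**

a) Put $n_j:=8^{2^m-2^j}$ for $0\le j\le m$. Then $n_m=1$, and $n_{j-1}^2=8n_0n_j$ for $j\ge1$. Every point of $\Omega$ has a height $h$. The set $\Omega$ consists of

- one point $\omega$ of height $m$,
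- $n_0$ points of height $0$,
- $n_j$ points of height $j$ and $n_j$ points of height $-j$, for $1\le j\le m-1$.

As $n_j\le8^{-j}n_0$, we have $|\Omega|\le2n_0$. So $\Omega_0:=\{\omega\}$ has density at least $4\delta_m$.

Let $\iota$ be an involution that fixes $\omega$ and negates the height of every other point. Let $(z,z')$ be an arc of $H$ if and only if $h(z)+h(\iota(z'))\le1$. An arc that does not enter $\omega$ lowers the height by at most 1. An arc that enters $\omega$ starts at height at most $1-m$. So a walk from $\omega$ back to $\omega$ has at least $2m$ arcs, and $\Omega_0$ is $m$-scattered.

Define the height of a pair in $\Omega^2$ as the larger height of its two entries. For $1\le j\le m$, the number of pairs of height $j$ is at most

$$2n_j|\Omega|\le4n_0n_j=n_{j-1}^2/2 .$$

There are $n_{j-1}^2$ pairs whose entries both have height $1-j$. Hence we can give every pair $x$ of height $j\ge1$ two *partners* $y$ of height $1-j$ such that no partner is used twice. For these, put $T(x,y)=T(y,x):=1/2$.

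Let $Y$ be the set of pairs of height at most 0. For $y\in Y$, put $\nu(y):=1/2$ if $y$ is a partner and $\nu(y):=1$ otherwise. Define

$$T(y,y'):=\frac{\nu(y)\nu(y')}{\sum_{y''\in Y}\nu(y'')}\qquad\text{for }y,y'\in Y,$$

and let all other entries be 0. The matrix $T$ is symmetric and stochastic. It is positive on $Y\times Y$, and every other pair has a transition into $Y$. So it is irreducible and aperiodic. If $T(x,y)>0$, the heights of $x$ and $y$ add up to at most 1. As $\iota$ is an involution, this gives (6).

b) Let $s\ge2$, $q:=m(s+1)$ and $\Omega:=\mathbb Z_q$. Let $T$ add $-1$, $0$ or $1$, each with probability $1/3$, and let $\iota(z):=z+s$. Let $H$ have arcs from $z$ to $z+s-1$, $z+s$ and $z+s+1$. Then $T$ has all required properties.

Let $\Omega_0:=\{0,\dots,s-2\}$. A walk from $\Omega_0$ with between 1 and $m-1$ arcs ends at an integer between $s-1$ and $s-2+(m-1)(s+1)=q-3$. So it ends outside $\Omega_0$. The density $(s-1)/(m(s+1))$ tends to $1/m$ as $s\to\infty$. □

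### 6.2. The Reduction

**Lemma 3.** *Suppose that Games($d$) holds and that a $(d,m)$-gadget of density larger than $\delta$ exists. Then $\mathrm{Gap}(m,\delta,\gamma)$ is NP-hard for all $0<\gamma<\delta$.*

**Proof:** We first fix the constants. Let $\eta:=\gamma/2$. Apply Theorem 1 to $T$ and $\mu_0=\eta/2$ to obtain $\beta_0,\theta,K$, and put

$$\beta:=\beta_0\eta^2/8,\qquad Z:=d^2K/\theta .$$

Let $\Delta$ be given by Theorem 2 for $\lambda=\eta\beta/2$. Finally, choose $\zeta>0$ with

$$\zeta<\frac{\eta^2}{16Z^2},\qquad 2\zeta m\Delta^{2m}\le\frac{|\Omega_0|}{|\Omega|}-\delta. \tag{7}$$

It is essential that $\Delta$ is fixed before $\zeta$. Take a game as in Games($d$) for this $\zeta$, and let $M$ be its number of edges.

**Step 1: An auxiliary multidigraph.**

For each $w\in W$ of positive degree, list every ordered pair $(g,g')$ of edges at $w$, including those with $g=g'$, exactly $\lceil M/\deg w\rceil$ times. Draw $(g,g')$ uniformly from the whole list, and write $g=(v,w)$ and $g'=(v',w)$. Given $w$, the edges $g$ and $g'$ are independent and uniform. Every edge is the first entry of between $M$ and $2M$ listed pairs. Hence

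$$\text{each edge equals $g$ with probability at most }2/M, \tag{8}$$

and the same holds for $g'$.

For each edge $g$, fix an injection $\hat\pi_g:[R]\to[R']\times[d]$ whose first component is $\pi_g$. For $x\in(\Omega^d)^{R'}$, define $x^g\in\Omega^R$ by $x^g_i:=x_{\hat\pi_g(i)}$.

Independently of $(g,g')$, draw $x\in(\Omega^d)^{R'}$ uniformly, and obtain $y$ by a $T$-step in each of the $R'$ blocks. With $\iota$ applied coordinatewise, output the arc

$$(v,\,x^g)\;\longrightarrow\;(v',\,\iota(y^{g'})) \tag{9}$$

on the node set $U\times\Omega^R$.

The distribution of $(x,y)$ is rational and has constant size. So we can construct a multiset $A_1$ of $O(M^2)$ arcs whose uniform distribution is that of (9). The tail and the head have the same distribution $\mu$. Under $\mu$, the second component of a node is uniform and independent of the first.

**Step 2: The digraph $G$.**

For every arc $\xi\in A_1$, create two vertices: a tail port $\xi^-$ and a head port $\xi^+$. Thus $n=2|A_1|$. The *cloud* of a node consists of the tail ports of the arcs leaving it and the head ports of the arcs entering it. The fraction of all vertices that lie in a cloud equals the $\mu$-measure of its node.

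Put the graph of Theorem 2 on every nonempty cloud. Each $\xi\in A_1$ *generates* the arcs of $G$ that lead from a neighbor of $\xi^-$ to a neighbor of $\xi^+$, where neighbors are taken in these graphs. There are no other arcs. Each $\xi$ generates at most $\Delta^2$ arcs, and $G$ has indegree at most $\Delta^2$. The construction takes polynomial time.

**Step 3: Games of value at least $1-\zeta$.**

Let $\sigma$ be a labeling that attains the value. Call an arc (9) *bad* if $\sigma$ violates $g$ or $g'$. By (8), at most $4\zeta|A_1|$ arcs are bad.

Map the node $(v,z)$, and every vertex of its cloud, to $\chi(v,z):=z_{\sigma(v)}\in\Omega$. If (9) is not bad, then $\hat\pi_g(\sigma(v))$ and $\hat\pi_{g'}(\sigma(v'))$ both lie in the block $\sigma(w)$. By (6), $\chi$ maps this arc, and all arcs generated by it, to an arc of $H$.

Call an arc of $G$ *faulty* if some bad arc generates it. There are at most $2\zeta\Delta^2n$ faulty arcs. The tail of any one of them can be reached by a walk with at most $m-2$ arcs from at most $m\Delta^{2m-4}$ vertices. So at most $2\zeta m\Delta^{2m}n$ vertices start a walk that has fewer than $m$ arcs and contains a faulty arc.

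Exactly $n|\Omega_0|/|\Omega|$ vertices are mapped into $\Omega_0$. Let $I$ consist of those among them that start no such walk. By (7), $|I|\ge\delta n$. Any walk from $I$ with between 1 and $m-1$ arcs is mapped to a walk of $H$ that starts in $\Omega_0$. It therefore does not end in $I$. Thus $I$ is $m$-scattered.

**Step 4: Games of value at most $\zeta$.**

We first prove the following claim.

> *Every node set $B$ with $\mu(B)\ge\eta$ contains both ends of at least $\beta|A_1|$ arcs of $A_1$.*

Let $\phi_v:\Omega^R\to\{0,1\}$ be the indicator function of $\{z\mid(v,z)\in B\}$. Call $v$ *heavy* if $\phi_v$ has mean at least $\eta/2$. In Step 1, $v$ is heavy with probability at least $\eta/2$. Given $w$, the vertices $v$ and $v'$ are independent and identically distributed. By Jensen's inequality, both are heavy with probability at least $\eta^2/4$.

Define the lists

$$\mathcal L_v:=\{i\in[R]\mid\mathrm{Inf}_i^{\le dK}(\phi_v)\ge\theta/d\}.$$

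They have size at most $Z$. Say that $(g,g')$ *agrees* if $\pi_g(\mathcal L_v)\cap\pi_{g'}(\mathcal L_{v'})\ne\emptyset$.

Assume that $(g,g')$ agrees with probability at least $\eta^2/8$. Label each $v\in U$ by a uniform element of $\mathcal L_v$. For each $w\in W$, independently choose a uniform edge $g'=(v',w)$ and a uniform $i'\in\mathcal L_{v'}$, and label $w$ by $\pi_{g'}(i')$. Where a list is empty, use an arbitrary label. The random edge $g$ of Step 1 is then satisfied with probability at least $\eta^2/(8Z^2)$. By (8), the game has value at least $\eta^2/(16Z^2)$, contradicting (7).

Hence, with probability at least $\eta^2/8$, both $v$ and $v'$ are heavy and $(g,g')$ does not agree. Fix such a pair, and consider the functions

$$F(x):=\phi_v(x^g),\qquad F'(y):=\phi_{v'}(\iota(y^{g'}))$$

on $(\Omega^d)^{R'}$. Both have mean at least $\eta/2$. The component of $\phi_v$ belonging to $J\subseteq[R]$ is part of the component of $F$ belonging to $\pi_g(J)$, and $|J|\le d\,|\pi_g(J)|$. By orthogonality,

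$$\mathrm{Inf}^{\le K}_j(F)\le\sum_{i\in\pi_g^{-1}(j)}\mathrm{Inf}_i^{\le dK}(\phi_v).$$

So $\mathrm{Inf}^{\le K}_j(F)\ge\theta$ implies $j\in\pi_g(\mathcal L_v)$. Applying $\iota$ in every coordinate does not change influences. So, in the same way, $\mathrm{Inf}^{\le K}_j(F')\ge\theta$ implies $j\in\pi_{g'}(\mathcal L_{v'})$.

As the pair does not agree, Theorem 1 gives $\mathbb E[F(x)F'(y)]\ge\beta_0$. Therefore both ends of (9) lie in $B$ with probability at least $\beta_0\eta^2/8=\beta$. This proves the claim.

Now let $P$ be a set of at least $\gamma n=2\eta n$ vertices of $G$. Let $B$ be the set of nodes with a nonempty cloud of which $P$ contains at least the fraction $\eta$. Then $\mu(B)\ge\eta$.

By Theorem 2, in the cloud of a node of $B$, the fraction of ports without a neighbor in $P$ is smaller than $\lambda/\eta=\beta/2$. Altogether these clouds contain fewer than $\beta n/2=\beta|A_1|$ such ports. Each port belongs to only one arc of $A_1$. By the claim, there is an arc $\xi$ inside $B$ for which both $\xi^-$ and $\xi^+$ have a neighbor in $P$. It generates an arc or loop of $G$ inside $P$. Thus $\mathrm{ind}(G)\le\gamma n$. □

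**Proof of Theorem 5:** Combine Lemmas 2 and 3, with $d=2$ for a) and $d=1$ for b). □

## 7. The Approximation Threshold

**Theorem 6.** *Let $\rho>0$ be a fixed rational number. Consider instances with a product cost function and $\rho(E)\le\rho$.*

a) *For LAP⁺, it is NP-hard to approximate $u_{\mathcal P}(E)$ within any constant factor smaller than $\kappa(\rho)$.*

b) *Under the UGC, the same holds for the LAP.*

c) *There is an absolute constant $C$ such that, if $\rho$ is sufficiently large, it is NP-hard to approximate $u_{\mathcal P}(E)$ within $\rho^{1-C/\ln\ln\rho}$ for the LAP.*

*All three statements hold even if the optimal solution is unique, the cost matrix has at most three different entries, and every element of $E$ has cost 1 and single upper tolerance exactly $\rho$.*

**Proof:** Put $b:=1+\rho$ and $L:=\ln b$. For an integer $m\ge2$, to be chosen below, fix a rational $a\in[b^{1/m},b^{1/m+1/m^2}]$ and put $\ell:=m^2$. Then $1<a\le b\le a^m$, and the number $\tau$ of Lemma 1 satisfies

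$$\tau\le b^{1/m+2/m^2}\le b^{2/m}. \tag{10}$$

Given an instance $G$ of the gap problem, we construct $\mathcal P(G)$. If $V'=\emptyset$, then $G$ is not a Yes instance and nothing remains to be decided. The additional properties in the theorem follow from the construction and Lemma 1b).

In each part we bound $u_{\mathcal P}(E)$ from below in the Yes case and from above in the No case. An approximation within any constant smaller than the ratio of these bounds distinguishes the two cases.

a) Use Theorem 5a) with $\gamma:=\delta_m/m^3$. Let $s:=\lceil\delta_mn\rceil$, and add to $\mathcal P(G)$ the solution $\{e_0\}$ with $c(e_0):=b^s$. This number has polynomial length. As $s\ge1$, the optimal solution stays unique and the single tolerances on $E$ are unchanged. Condition (5) reads $\sum_i\ln t_i\le sL$.

**Yes case:** Apply Lemma 1a) to an $m$-scattered set of size exactly $s$. The resulting vector also satisfies (5), so $u_{\mathcal P}(E)\ge s\rho$.

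**No case:** Let $t$ be admissible. By Lemma 1c), at most $\ell\gamma n\le s/m$ coordinates exceed $\tau$, and each of them contributes at most $\rho$. Every other coordinate satisfies $t_i-1\le t_i\ln t_i\le\tau\ln t_i$. By (10),

$$u_{\mathcal P}(E)\le s\,\big(\rho/m+b^{2/m}L\big).$$

The ratio of the two bounds tends to $\rho/L=\kappa(\rho)$ as $m\to\infty$.

b) Use Theorem 5b) with $\delta:=(m-1)/m^2$ and $\gamma:=m^{-4}$.

**Yes case:** By Lemma 1a),

$$u_{\mathcal P}(E)\ge\frac nm\Big(1-\frac1m\Big)\rho .$$

**No case:** By Lemma 1c) and (10),

$$u_{\mathcal P}(E)\le\frac nm\Big(\frac\rho m+m\big(b^{1/m+2/m^2}-1\big)\Big).$$

As $m\to\infty$, the outer bracket tends to $L$. So the ratio again tends to $\kappa(\rho)$.

c) Let $m:=\lfloor\frac12\log_2L\rfloor$. For large $\rho$ we have $m\ge2$ and $\delta_m\ge8^{-\sqrt L}$. Use Theorem 5a) with $\gamma:=\min\{\delta_m/2,\,1/(\ell\rho)\}$.

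**Yes case:** By Lemma 1a), $u_{\mathcal P}(E)\ge8^{-\sqrt L}\rho\,n$.

**No case:** By Lemma 1c) and (10), $u_{\mathcal P}(E)\le n+n(\tau-1)\le b^{2/m}n$.

The ratio is $\rho\exp(-\sqrt L\ln8-2L/m)=\rho^{1-O(1/\ln\ln\rho)}$. □

**Remark 1.** For the LAP, none of the other five set tolerances defined in [10] is hard to approximate. The reasons are routine.

- For the sum type, both set tolerances are values of linear programs with potentials, as in the proof of Theorem 3b).
- For the maximum type, the set lower tolerance is the sum of the single ones [10, Theorem 17b)]. The set upper tolerance is $\sum_i(z-c(e_i))$, where $z$ is the cost of a best solution disjoint from $E$. Indeed, all costs in $E$ can be raised to $z$, and none can be raised further.
- For the product type, the set lower tolerance is the supremum of the *concave* function $\sum_ic(e_i)(1-\exp(-x_i))$ over a polyhedron of the same kind as $X$. Piecewise linear interpolation and the rounding in Theorem 3b) give a $(1+\varepsilon)$-approximation.

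## 8. Conclusions and Future Work

For a product cost function, easy optimization and easy single tolerances do not make set upper tolerances easy. In terms of the cardinality $k$, no polynomial algorithm improves the exponent in the bounds of [10] for the LAP, unless P = NP. In terms of the relative single tolerance $\rho$, those bounds can be improved to the factor $\rho/\ln(1+\rho)$, up to an arbitrarily small error. No smaller constant factor is achievable in polynomial time for LAP⁺ unless P = NP, and under the UGC the same is true for the LAP. Taking logarithms and solving the resulting linear program is then optimal in the worst case.

The following questions remain open:

- What is the threshold for the Shortest Path Problem with a product cost function?
- Our hard instances for fixed $\rho$ are asymmetric. What is the threshold for the LAP if the cost matrix is symmetric and the diagonal is optimal?
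- What is the threshold in terms of the ratio of the largest to the smallest cost?
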